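# Memory, clustered eigenvalues and the asymptotic rate of L-BFGS with exact line search

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the worst-case asymptotic convergence factor of the limited memory BFGS method with $m$ stored pairs, exact line searches and no restarts, on strongly convex $C^2$ functions. Let $\kappa$ be the condition number of the Hessian at the minimizer. For every $m$, the worst factor over all dimensions lies between $(\kappa-1)/(\kappa+7)$ and $(\kappa-1)/\sqrt{\kappa^2+6\kappa+1}$. For large $\kappa$, therefore, no amount of memory improves the worst case of steepest descent more than about fourfold. The lower bound occurs in $m+2$ variables, from the standard start, on arbitrarily small $C^2$ perturbations of a quadratic with two distinct eigenvalues. When the Hessian at the minimizer has order at least $m+2$ and eigenvalues $1,\dots,1,\mu$, we determine the worst factor exactly. It is about $1-2(m+1)/\kappa$ for a very large outlier, whereas for a small outlier it is below $1/m$, however large $\kappa$ is. The slow sequences for $m=1$ are also generated by every convex hybrid of the Dai–Yuan and Hestenes–Stiefel methods, on smooth functions which need not be convex.

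**Keywords** Unconstrained optimization · Limited memory BFGS · Conjugate gradient method · Eigenvalue clustering · Rate of convergence

## 1 Introduction

Let $f:\mathbb R^n\to\mathbb R$ be a smooth function. For large $n$, the problem

$$\min_{x\in\mathbb R^n}f(x) \tag{1.1}$$

is usually solved by an iteration $x_{k+1}=x_k+\alpha_kd_k$ whose direction is assembled from a few stored vectors. Write $g_k=\nabla f(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. Conjugate gradient methods take $d_0=-g_0$ and $d_{k+1}=-g_{k+1}+\beta_kd_k$, for instance with the Dai–Yuan [6] or Hestenes–Stiefel [8] parameter

$$\beta_k^{\rm DY}=\frac{\|g_{k+1}\|^2}{d_k^Ty_k},\qquad \beta_k^{\rm HS}=\frac{g_{k+1}^Ty_k}{d_k^Ty_k}.$$

The limited memory BFGS method (L-BFGS) [13, 15] uses the last $m$ pairs $(s_j,y_j)$. The case $m=1$ is the self-scaling memoryless BFGS method, which under exact line searches coincides with the Hestenes–Stiefel method [21].

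Livieris, Tampakas and Pintelas [14] proposed the hybrid method ADHCG, in which

$$\beta_k=\lambda_k\beta_k^{\rm DY}+(1-\lambda_k)\max\{\beta_k^{\rm HS},0\} \tag{1.2}$$

and $\lambda_k\in[0,1]$ is chosen to imitate the memoryless BFGS matrix. They close by asking how the method responds to ill conditioning when the clustering of the Hessian eigenvalues is controlled, as in the experiments of Zou et al. [22] on limited memory methods.

On a quadratic, with exact line searches, all these methods terminate after at most as many steps as there are distinct eigenvalues. Since a smooth function is almost quadratic near its minimizer, one might expect clustering to govern the final rate, and $m$ pairs to neutralize about $m$ outliers. But the method arrives near the minimizer with a memory formed elsewhere. Crowder and Wolfe [4] and Powell [20] showed that a nonstandard start can make conjugate gradients converge only linearly on a quadratic, in contrast to the restarted method [3].

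Recently, Kuruzov, Dorofeev and Gasnikov [11] constructed a slow orbit for the method that minimizes over the plane spanned by the gradient and the previous step. Their Hessian is a rank-one modification of the identity in $\mathbb R^3$. On quadratics this method is the case $m=1$ of the recurrence studied below, so slow convergence for $m=1$ with a large outlier should be credited to them. Worst-case bounds for nonlinear conjugate gradients on general strongly convex functions appear in [7]. Knyazev and Lashuk [10] showed that stored directions need not help when a preconditioner changes at every step. Kelner et al. [9] exploit clusters beyond quadratics with specially designed methods, and note the lack of a corresponding theory for nonlinear conjugate gradient and limited memory methods. For L-BFGS, R-linear convergence is classical [13], but we know of no result that identifies how its asymptotic factor depends on the memory and the spectrum.

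In this work we address that question for exact line searches. Let $R_m(A)$ be the worst asymptotic factor of unrestarted L-BFGS over strongly convex $C^2$ functions whose Hessian at the minimizer is $A$. Let $\kappa$ be the condition number of $A$, and let $n\ge m+2$. Recall that the worst factor of steepest descent is $(\kappa-1)/(\kappa+1)$ [1]. We prove the following.

- **Memory does not change the order of the worst case.** Every $A$ satisfies $R_m(A)\le(\kappa-1)/\sqrt{\kappa^2+6\kappa+1}$. For every $m$ and $\kappa>1$, some $A$ of order $m+2$ with only two distinct eigenvalues satisfies $R_m(A)\ge(\kappa-1)/(\kappa+7)$.
- **One outlier can be analyzed exactly.** If $A$ has eigenvalues $1,\dots,1,\mu$, then $R_m(A)=|t|$, where $t\in(-1/m,1)$ solves $(1+t)(1+mt)=\mu(1-t)$. For fixed $m$, a large outlier costs order $\kappa$ iterations per digit. A small outlier costs order $\sqrt\kappa$ if $m=1$, and a bounded number if $m\ge2$.
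- **Memory dilutes large outliers without removing them.** Suppose $A$ has only the eigenvalues $\kappa$, with multiplicity $r$, and $1$, with multiplicity at least $m+1$. Then $1/(1-R_m(A))$ equals $1+(\kappa-1)\min\{1,r/(m+1)\}$ up to absolute constant factors.

All these lower bounds are realized from the standard start, by smooth functions that are quadratic near the minimizer and whose Hessians are everywhere arbitrarily close to $A$. On the unperturbed quadratics the method terminates in two steps.

Section 2 describes the method. Section 3 constructs slow sequences and shows that the method can be steered onto them. Section 4 contains the upper bounds and the main theorems. Section 5 treats the hybrid methods (1.2), and Section 6 discusses limitations.

## 2 Self-scaling limited memory BFGS

Fix $m\ge1$. The matrix $H_k$ is obtained from $\gamma_kI$ by applying the update

$$H\leftarrow\Big(I-\frac{sy^T}{s^Ty}\Big)H\Big(I-\frac{ys^T}{s^Ty}\Big)+\frac{ss^T}{s^Ty} \tag{2.1}$$

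with the stored pairs, oldest first.

**Algorithm 1 (L-BFGS)**

Step 1: Choose $x_0$, set $k=0$, and start with no stored pairs.

Step 2: Stop if $g_k=0$. Otherwise set $d_k=-H_kg_k$.

Step 3: Let $x_{k+1}$ minimize $f$ along $x_k+\alpha d_k$.

Step 4: Store $(s_k,y_k)$ and keep only the last $m$ pairs. Increase $k$ and go to Step 2.

**Assumption 1** The function $f$ is $C^2$ and strongly convex, and its minimizer is the origin.

**Assumption 2** With no stored pairs, $\gamma_k=1$. Otherwise $\gamma_k=\Gamma(s,y)$ for the newest pair, where $\Gamma$ is continuous and positive on $\{s^Ty>0\}$, and $\Gamma(cs,cy)=\Gamma(s,y)$ for $c\ne0$.

This covers constant scalings, the rules of [17, 18], and their truncations [2] used in [14]. Every result below holds for every such $\Gamma$. Multiplying $f$ by a positive constant only changes $\Gamma$, so we may normalize one eigenvalue to $1$. Note that $H_k$ depends continuously on the stored pairs, and is unchanged when a pair is multiplied by a nonzero scalar.

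For a positive definite matrix $A$, define

$$R_m(A)=\sup\ \limsup_{k\to\infty}\|x_k\|^{1/k}.$$

The supremum is over all $x_0$ and all $f$ satisfying Assumption 1 with $\nabla^2f(0)=A$. A terminating sequence is extended by zeros.

Suppose the stored pairs are *biorthogonal*, that is, $s_i^Ty_j=0$ for $i\ne j$. Then induction on (2.1) gives

$$H=\sum_j\frac{s_js_j^T}{s_j^Ty_j}+\gamma V^TV,\qquad V=I-\sum_j\frac{y_js_j^T}{s_j^Ty_j}, \tag{2.2}$$

and in particular $Hy_j=s_j$.

Let $q(x)=\frac12x^TAx$ and $\|x\|_A=\sqrt{x^TAx}$. A *quadratic run* is a sequence generated by Algorithm 1 on $q$, except that up to $m$ arbitrary pairs with $s^Ty>0$ may be stored at the start. For such a run put

$$z_k=A^{1/2}x_k,\qquad e_k=\frac{A^{1/2}s_k}{\|s_k\|_A},\qquad \rho_k=\frac{\|z_{k+1}\|}{\|z_k\|},\qquad \ell_k=\|z_{k+1}-z_k\|.$$

The next lemma is the standard conjugacy argument (compare [15]). It shows that a quadratic run soon follows the truncated conjugate gradient recurrence [16].

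**Lemma 2.1** *In a quadratic run, for $k\ge m$ and up to termination, the vectors $e_{k-m},\dots,e_k,z_{k+1}$ are mutually orthogonal, and*

$$e_k\ \text{ is a negative multiple of }\ \Big(I-\sum_{j=k-m}^{k-1}e_je_j^T\Big)Az_k. \tag{2.3}$$

*Consequently,*

$$z_{k+1}^TAz_k=0,\qquad z_{k+1}^Tz_k=\|z_{k+1}\|^2,\qquad \ell_k^2=\|z_k\|^2-\|z_{k+1}\|^2. \tag{2.4}$$

*Proof* Assume inductively that the steps $s_j$ with $\max\{0,k-m\}\le j<k$ are mutually conjugate and orthogonal to $g_k$. Their pairs are applied last, so (2.1) gives $H_ky_j=s_j$. Hence $y_j^Td_k=-s_j^Tg_k=0$, and $s_k$ is conjugate to these steps. It follows that $g_{k+1}^Ts_j=0$, while $g_{k+1}^Ts_k=0$ by the line search. This completes the induction.

For $k\ge m$, formula (2.2) applies and $Vg_k=g_k$. Thus $d_k=-\gamma_kV^Tg_k$, which is (2.3). In particular $Az_k\in\operatorname{span}\{e_{k-m},\dots,e_k\}$, and (2.4) follows. □

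The last paragraph also proves (2.3) at the start of a run, provided that $m$ pairs $(p_j,Ap_j)$ are stored, with $p_j$ mutually conjugate and orthogonal to the gradient.

## 3 Self-similar runs

Let $n=m+2$, $0<\rho<1$, $\omega=\sqrt{1-\rho^2}$ and $\sigma\in\{-1,1\}$. Given an orthonormal basis $b_0,\dots,b_m,w$, define an orthogonal matrix $U$ by

$$Ub_j=b_{j+1}\ \ (j<m),\qquad Ub_m=\sigma\rho b_0-\omega w,\qquad Uw=\sigma\omega b_0+\rho w. \tag{3.1}$$

**Lemma 3.1**

(a) *For $0\le j\le m+1$ we have $w^TU^jw=\rho^j$.*

(b) *The eigenvalues of $U$ are simple and are the roots of $\zeta^{m+1}(\zeta-\rho)=\sigma(\rho\zeta-1)$. The projection of $w$ on the eigenspace of $\zeta$ has squared length*

$$\nu(\zeta)=\Big(1+(m+1)\frac{|\zeta-\rho|^2}{1-\rho^2}\Big)^{-1}, \tag{3.2}$$

*and the projection of each $b_j$ is nonzero.*

(c) *Let $A=I+(\mu-1)\Pi$, where $\mu>0$ and $\Pi$ is an orthogonal projector commuting with $U$. Suppose that*

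$$\rho+(\mu-1)\,w^T\Pi Uw=0. \tag{3.3}$$

*Then the quadratic run with $z_0=w$ and stored pairs $(p_j,Ap_j)$, where $p_j=A^{-1/2}b_j$ for $1\le j\le m$, is $z_k=\rho^kU^kw$.*

*Proof* (a) By induction, $U^jw-\rho^jw\in\operatorname{span}\{b_0,\dots,b_{j-1}\}$ for $j\le m+1$.

(b) Let $\varphi(x)$ be the coordinate of $x$ along a complex unit eigenvector, so that $\varphi(Ux)=\zeta\varphi(x)$. By (3.1),

$$\varphi(b_j)=\zeta^j\varphi(b_0),\qquad \sigma\omega\varphi(b_0)=(\zeta-\rho)\varphi(w),\qquad \zeta^{m+1}\varphi(b_0)=\sigma\rho\varphi(b_0)-\omega\varphi(w).$$

Thus $\varphi$ is determined by $\varphi(w)$, which proves simplicity and $\varphi(b_j)\ne0$. The last two equations give the polynomial equation. Parseval's identity gives (3.2).

(c) By (2.3), the first direction is parallel to the projection of $Aw$ on the plane $\operatorname{span}\{b_0,w\}=\operatorname{span}\{Ub_m,Uw\}$. Condition (3.3) says that $(Uw)^TAw=0$, so this projection is parallel to $Ub_m$. Since $w+\omega Ub_m=\rho Uw$ is orthogonal to $Ub_m$, the line search gives $z_1=\rho Uw$. The stored directions are now $Ub_1,\dots,Ub_m$. As $U$ commutes with $A$, the argument repeats. □

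We call this run *self-similar*. Condition (3.3) forces $A$ to have exactly two distinct eigenvalues.

The run needs a special initial memory, whereas Algorithm 1 starts with none. We shall create that memory by a sequence of steps, each of which almost reaches the minimizer. After such a step, a very small change of $f$ determines the direction of the next gradient. The limiting form of this process is as follows.

Fix $\eta>0$. A *chain* is a finite sequence of nonzero pairs $(\bar s_k,\bar y_k)$, $0\le k<K$, such that

$$\bar s_k=\bar\alpha_k\bar H_k\bar y_k\ \ (\bar\alpha_k>0),\qquad \bar y_k^T\bar s_{k-1}=0\ \ (k\ge1),\qquad \|\bar y_k-A\bar s_k\|\le\eta\|\bar s_k\|. \tag{3.4}$$

Here $\bar H_k$ is the matrix that Algorithm 1 builds from the preceding pairs.

Let $Q_*=(b_0,\dots,b_m,w)$, and let $G_{ij}$ denote a rotation in a coordinate plane. For $\theta$ in a small closed ball $B\subset\mathbb R^{n(n-1)/2}$ centered at $0$, put

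$$Q(\theta)=Q_*\prod_{i<j}G_{ij}(\theta_{ij}).$$

This parametrizes a neighborhood of $Q_*$ in the orthogonal group. Denote the columns of $Q(\theta)$ by $b_j(\theta)$ and $w(\theta)$, and put $p_j(\theta)=A^{-1/2}b_j(\theta)$.

**Lemma 3.2** *Let $m\ge2$. For every $\theta\in B$ there is a chain ending with the pairs $(p_j(\theta),Ap_j(\theta))$, $j=1,\dots,m$. Its length does not depend on $\theta$, and its terms depend continuously on $\theta$.*

*Proof* Say that a chain *holds* $p_1,\dots,p_m$ if $p_i^TAp_j=\delta_{ij}$ and its last $m$ pairs are $(p_j,Ap_j)$, in this order.

*Step I. Starting and repeating.* If $p_1,\dots,p_m$ are $A$-orthonormal eigenvectors of $A$, the pairs $(p_j,Ap_j)$ form a chain, by (2.2). Whenever the last $m$ pairs of a chain are biorthogonal, the oldest of them may be appended again. Indeed, $\bar H\bar y=\bar s$ for that pair, and the second condition in (3.4) holds because $m\ge2$. Thus we can permute the memory cyclically.

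*Step II. Moving one vector.* Suppose that a chain holds $p_1,\dots,p_m$. Choose $p=p_i$ and make its pair the oldest. Let $X$ be the three-dimensional $A$-orthogonal complement of the other $p_j$.

For $(s,y)\in X\times AX$ with $s^Ty>0$, let $H(s,y)$ be the matrix (2.2) in which $(s,y)$ replaces the oldest pair. Its scaling $\gamma$ is set by one of the other pairs and is therefore fixed. The matrix $H(s,y)$ maps $AX$ into $X$, since $(Ap_j)^TH(s,y)y'=p_j^Ty'=0$ for $y'\in AX$ and $j\ne i$.

We may thus append $(\alpha H(s,y)y',y')$ for any nonzero $y'\in AX$ and $\alpha>0$, and then repeat the other $m-1$ pairs, provided the last condition in (3.4) holds. The net effect is to replace the oldest pair and keep the memory biorthogonal.

Put $Z=\operatorname{span}\{p_1,\dots,p_m\}^\perp\subset AX$ and $P=I-\sum_{j=1}^mp_jp_j^TA$. By (2.2), $H(cp,Ap)h=\gamma Ph$ for all $h\in Z$ and $c>0$. Fix $c\ne1$ so close to $1$ that $(cp,Ap)$ satisfies the last condition in (3.4) for every $p$. We make three replacements:

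$$(p,Ap)\ \to\ (cp,Ap)\ \to\ (s_h,y_h)=(p+c^{-1}\gamma Ph,\ Ap+h)\ \to\ (p',Ap').$$

Here $h\in Z$ is small and $p'\in X$ is close to $p$. The first two replacements are admissible, with $\alpha=c$ and $\alpha=c^{-1}$. The third is admissible if, for some $\beta>0$,

$$F(h,\beta;p'):=H(s_h,y_h)Ap'-\beta p'=0.$$

This is an equation in $X$ for the unknown $(h,\beta)\in Z\times\mathbb R$. Since $H(s_h,y_h)y_h=s_h$, we have

$$F(h,\beta;p)=s_h-H(s_h,y_h)h-\beta p=(1-\beta)p+(c^{-1}-1)\gamma Ph+O(\|h\|^2).$$

The linear part is injective, because $h^Tp=0$ and $h^TPh=\|h\|^2$. Both $Z\times\mathbb R$ and $X$ have dimension three, so it is invertible.

The data $(p_1,\dots,p_m,\gamma)$ range over a compact set. The implicit function theorem therefore gives a uniform $\delta>0$ such that, for $\|p'-p\|\le\delta$, there is a unique solution near $(0,1)$. It depends continuously on all the data. For small $\delta$, the pair $(s_h,y_h)$ satisfies the last condition in (3.4). Hence $p_i$ can be replaced by any sufficiently close $p'\in X$ with $\|p'\|_A=1$, using a fixed number of appended pairs.

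*Step III. Reaching $Q(\theta)$.* Let $Q_0$ be an orthogonal matrix of eigenvectors of $A$ with $\det Q_0=\det Q_*$. Then $Q(\theta)$ is $Q_0$ times a fixed finite sequence of plane rotations, whose angles are continuous in $\theta$. Every plane rotation is a product of at most three rotations involving the last coordinate. Each of these moves at most one of the columns $b_1,\dots,b_m$. Divide each rotation into sufficiently many equal parts, and apply Step II to each part. □

To turn a chain into a function, we prescribe gradients at finitely many points, a familiar device in quasi-Newton counterexamples [5, 12]. Fix a smooth function $\chi$ that is supported in the open unit ball and equals $1$ near the origin. Given points $x_k$, vectors $g_k$ and radii $\Delta_k$, set

$$f(x)=q(x)+\sum_k\chi\Big(\frac{x-x_k}{\Delta_k}\Big)(g_k-Ax_k)^T(x-x_k). \tag{3.5}$$

If the balls of radius $\Delta_k$ about $x_k$ are disjoint, then

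$$\nabla f(x_k)=g_k,\qquad \|\nabla^2f(x)-A\|\le C_\chi\max_k\frac{\|g_k-Ax_k\|}{\Delta_k}. \tag{3.6}$$

**Theorem 3.1** *Let $A$ be positive definite. Suppose that its restriction to an invariant subspace of dimension $m+2$ satisfies the hypotheses of Lemma 3.1(c). For every $\eta>0$ there are a strongly convex $f\in C^\infty(\mathbb R^n)$ and a point $x_0$ with the following properties.*

(i) *$\|\nabla^2f(x)-A\|\le\eta$ for all $x$, and $f=q$ near the origin.*

(ii) *From some index on, the iterates of Algorithm 1 form a nonzero multiple of a tail of the self-similar run. In particular, $\|x_{k+1}\|_A=\rho\|x_k\|_A>0$ for all large $k$.*

*Proof* All vectors constructed below lie in the invariant subspace, and (3.5) makes sense on the whole space. We may therefore assume $n=m+2$. We also take $\eta$ small, so that $f$ will be strongly convex. Then $g_{k+1}^Ts_k=0$ characterizes the exact line search.

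*Case $m\ge2$.* Take the chains of Lemma 3.2, and put $\bar y_K=-A^{1/2}w(\theta)$, which is orthogonal to $\bar s_{K-1}$. For small $\varepsilon\ge0$, put $\hat g_0=-\bar y_0$, and for $0\le k<K$ define

$$\hat s_k=-\bar\alpha_k\hat H_k\hat g_k,\qquad \hat g_{k+1}=-\Big(I-\frac{\hat s_k\hat s_k^T}{\|\hat s_k\|^2}\Big)\bar y_{k+1},\qquad \hat y_k=\varepsilon\hat g_{k+1}-\hat g_k.$$

Here $\hat H_k$ is built from the preceding pairs $(\hat s_j,\hat y_j)$. These vectors are continuous in $(\theta,\varepsilon)$, and at $\varepsilon=0$ they reproduce the chain.

For $\varepsilon>0$, put

$$g_k=\varepsilon^k\hat g_k,\qquad s_k=\varepsilon^k\hat s_k,\qquad x_K=A^{-1}g_K,\qquad x_k=x_{k+1}-s_k.$$

Then $y_k=\varepsilon^k\hat y_k$, $s_k=-\bar\alpha_kH_kg_k$ and $g_{k+1}^Ts_k=0$. Moreover, $\varepsilon^{-k}x_k\to-\bar s_k$ for $k<K$, uniformly in $\theta$, as $\varepsilon\to0$.

Hence, for small $\varepsilon$ and $k<K$, we have $\|g_k-Ax_k\|\le2\eta\|x_k\|$. The balls of radius $\Delta_k=\|x_k\|/2$ about these points are disjoint and miss the ellipsoid $\{q\le q(x_K)\}$. By (3.6), the function (3.5) satisfies (i) with $4C_\chi\eta$ in place of $\eta$, which suffices. On this function Algorithm 1 generates $x_0,\dots,x_K$. It then continues as a quadratic run, because the line minimizers of $q$ stay in the ellipsoid.

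It remains to choose $\theta$ so that the self-similar run is hit exactly. Consider

$$\Psi_\varepsilon(\theta)=\big(e_K,\dots,e_{K+m},\ z_{K+m+1}/\|z_{K+m+1}\|\big).$$

It is determined by $\hat g_K$ and the last $m$ pairs $(\hat s_j,\hat y_j)$, so it makes sense for $\varepsilon=0$ as well. At $(\theta,\varepsilon)=(0,0)$ the run is self-similar and does not terminate. After shrinking $B$, the map $\Psi_\varepsilon(\theta)$ is therefore defined and jointly continuous for small $\varepsilon\ge0$. Its values are orthogonal matrices, by Lemma 2.1.

At $\varepsilon=0$, each step maps an orthonormal frame $(b_0,\dots,b_m,w)$ to a frame $(b_1,\dots,b_m,e,w')$, where $\operatorname{span}\{e,w'\}=\operatorname{span}\{b_0,w\}$ and $w^TAw'=0$. These relations recover $w$ and $b_0$ from the new frame, up to sign. So this map is locally injective. Since $\Psi_0(\theta)$ results from applying it $m+1$ times to $Q(\theta)$, we may assume that $\Psi_0$ is injective on $B$.

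By invariance of domain, $\Psi_0$ is a homeomorphism from the interior of $B$ onto an open subset of the orthogonal group. Let $B'$ be a smaller concentric closed ball. For small $\varepsilon>0$, the continuous map

$$\theta\mapsto\theta-\Psi_0^{-1}(\Psi_\varepsilon(\theta))$$

sends $B'$ into itself. By Brouwer's theorem it has a fixed point, at which $\Psi_\varepsilon(\theta)=\Psi_0(0)$. The stored directions and the direction of the iterate then agree with those of the self-similar run. This proves (ii).

*Case $m=1$.* Put $p=A^{-1/2}b_1$. By Lemma 3.1(b), $p$ is not an eigenvector of $A$. Since $A$ has two distinct eigenvalues, the plane $\operatorname{span}\{p,Ap\}$ is invariant. Choose $\bar x_0\ne0$ in this plane with $A\bar x_0$ conjugate to $p$. On $q$, the first step from $\bar x_0$ reaches a nonzero multiple of $p$, and the second reaches $0$. Scale $\bar x_0$ so that the first step ends at $-p$, and let $\bar\alpha$ be its stepsize.

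On any function, the second direction of Algorithm 1 is a negative multiple of $g_0/\|g_0\|^2+g_1/\|g_1\|^2$. Accordingly, put

$$x_2=\varepsilon A^{-1/2}w,\qquad x_1=x_2-p,\qquad g_1=Ax_1,$$

$$h=-p-\frac{g_1}{\|g_1\|^2},\qquad g_0=\frac h{\|h\|^2},\qquad x_0=x_1+\bar\alpha g_0.$$

Since $g_1^Tp=-1$, we have $g_0^Tg_1=0$, and the second direction is a positive multiple of $p$. Also $p^TAx_2=0$. At $\varepsilon=0$ these data are those of the run from $\bar x_0$, so $g_0-Ax_0\to0$ as $\varepsilon\to0$. Use (3.5) with a single ball about $x_0$, of small fixed radius. For small $\varepsilon>0$, property (i) holds, and the method reaches $z_2=\varepsilon w$ with stored pair $(p,Ap)$. □

## 4 Convergence analysis

We first reduce upper bounds for general functions to quadratic runs. Let $c_N$ be the supremum of $\|z_N\|/\|z_0\|$ over all quadratic runs for $A$.

**Lemma 4.1** *For every $N\ge1$ we have $R_m(A)\le c_N^{1/N}$.*

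*Proof* Consider a nonterminating sequence under Assumption 1. The iterates stay in a compact level set, so the pairs $(s_k,y_k)/\|s_k\|$ lie in a compact subset of $\{s^Ty>0\}$. Hence the matrices $H_k$ are bounded and uniformly positive definite, and $x_k\to0$ [13]. It suffices to show that

$$\limsup_{k\to\infty}\frac{\|x_{k+N}\|_A}{\|x_k\|_A}\le c_N.$$

Suppose instead that the ratio tends to $c>c_N$ along a subsequence. The values $f(x_k)$ decrease, and $f(x)-f(0)=(1+o(1))q(x)$. Along a further subsequence, therefore, $x_{k+i}/\|x_k\|_A\to\bar x_i$ with $c\le\|\bar x_i\|_A\le1$, for $0\le i\le N$. The correspondingly scaled gradients tend to $A\bar x_i$. We may also assume that the normalized pairs stored at time $k$ converge, and that $H_{k+i}\to\bar H_i$.

In the limit, $\bar x_{i+1}-\bar x_i$ is parallel to $\bar H_iA\bar x_i$, and $A\bar x_{i+1}$ is orthogonal to this vector. So $\bar x_{i+1}-\bar x_i$ is the exact step on $q$, and it is nonzero. By continuity, $\bar H_i$ is the matrix built from the limiting pairs. Thus $(\bar x_i)$ is a quadratic run with ratio $c>c_N$, a contradiction. □

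In estimating $c_N$ we need only consider runs with $z_N\ne0$. Since $\rho_k\le1$, we may discard a bounded number of steps.

For $n\ge m+2$, let $\kappa_m$ be the mean of the $m+1$ largest eigenvalues of $A$, divided by the smallest eigenvalue.

**Lemma 4.2** *For every positive definite $A$ of order $n\ge m+2$,*

$$R_m(A)\le\min\left\{\frac{\kappa-1}{\sqrt{\kappa^2+6\kappa+1}},\ \sqrt{\frac{\kappa_m-1}{\kappa_m+3}}\right\}. \tag{4.1}$$

*Proof* Put $\psi(\rho)=\rho^2/(1-\rho^2)$. This is an increasing convex function of $\log\rho$, and $\psi(\rho_k)=\|z_{k+1}\|^2/\ell_k^2$.

For $k\ge m+1$, (2.4) gives

$$e_k^TAz_k=-\frac{z_k^TAz_k}{\ell_k},\qquad e_{k-1}^TAz_k=\frac{z_k^TAz_k}{\ell_{k-1}}.$$

The inequalities of Bessel and Kantorovich now yield

$$1+\psi(\rho_k)+\psi(\rho_{k-1})=\|z_k\|^2\big(\ell_k^{-2}+\ell_{k-1}^{-2}\big)\le\frac{\|z_k\|^2\|Az_k\|^2}{(z_k^TAz_k)^2}\le\frac{(\kappa+1)^2}{4\kappa}.$$

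By convexity, $\psi(\sqrt{\rho_k\rho_{k-1}})\le(\kappa-1)^2/(8\kappa)$. With Lemma 4.1, this is the first bound.

For the second, normalize the smallest eigenvalue to $1$ and put $M=A-I\succeq0$. By (2.4), $z_{k+1}^TMz_k=-\|z_{k+1}\|^2$. Hence

$$\ell_k^2\,e_k^TMe_k=(z_{k+1}+z_k)^TM(z_{k+1}+z_k)+4\|z_{k+1}\|^2\ge4\|z_{k+1}\|^2.$$

Any $m+1$ consecutive vectors $e_k$ are orthonormal. By Ky Fan's inequality, the sum of $4\psi(\rho_k)$ over these indices is at most $(m+1)(\kappa_m-1)$. The geometric mean $\bar\rho$ of the corresponding $\rho_k$ thus satisfies $\psi(\bar\rho)\le(\kappa_m-1)/4$, and Lemma 4.1 applies again. □

The first bound in (4.1) is the two-step Chebyshev factor. Estimates of this type are known for locally optimal eigensolvers [19].

Next we consider one outlier. Let $A=I+(\mu-1)vv^T$, with $\|v\|=1$ and $0<\mu\ne1$. For a quadratic run, define

$$t_k=(\mu-1)\frac{(v^Tz_k)^2}{\|z_k\|^2},\qquad u_k=(\mu-1)(v^Te_k)^2,\qquad S_k=\mu-\sum_{j=k-m}^{k-1}u_j.$$

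Both $t_k$ and $u_k$ have the sign of $\mu-1$, and $t_k>-1$.

**Lemma 4.3** *For $k\ge m+1$, as long as $z_{k+1}\ne0$,*

$$t_k+\sum_{j=k-m-1}^{k-1}u_j=\mu-1,\qquad t_kt_{k+1}=\rho_k^2, \tag{4.2}$$

$$S_k=\frac{(1+t_k)(1+t_{k+1})}{1-\rho_k^2},\qquad u_ku_{k-m-1}=\rho_k^2S_k^2. \tag{4.3}$$

*Moreover, the quantity*

$$I_k=\frac{|t_k|}{(1+t_k)^2}\prod_{j=k-m-1}^{k-1}|u_j| \tag{4.4}$$

*satisfies $I_{k+1}=I_k$.*

*Proof* Put $\xi_k=v^Tz_k$. For $k\ge m$, (2.4) gives $(\mu-1)\xi_k\xi_{k+1}=-\|z_{k+1}\|^2$. This proves $\xi_k\ne0$ and $t_kt_{k+1}=\rho_k^2$.

By (2.3), the vector $Az_k=z_k+(\mu-1)\xi_kv$ lies in the span of $e_{k-m},\dots,e_k$. Hence $v$ lies in the span of the orthogonal vectors $e_{k-m},\dots,e_k,z_{k+1}$. Parseval's identity gives the first equation of (4.2) at index $k+1$.

Expanding $u_k=(\mu-1)(\xi_{k+1}-\xi_k)^2/\ell_k^2$, and subtracting consecutive instances of (4.2), we obtain

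$$u_k=\frac{t_k(1+t_{k+1})^2}{1-t_kt_{k+1}},\qquad u_{k-m-1}=u_k+t_{k+1}-t_k=\frac{t_{k+1}(1+t_k)^2}{1-t_kt_{k+1}}.$$

Since $S_k=1+t_{k+1}+u_k$, these formulas give (4.3). Their quotient gives $I_{k+1}=I_k$. □

The function

$$\Lambda(t)=\frac{(1+t)(1+mt)}{1-t}$$

increases from $0$ to $\infty$ on $(-1/m,1)$, and $\Lambda(0)=1$.

**Theorem 4.1** *Let $n\ge m+2$, and let $A$ have eigenvalues $1,\dots,1,\mu$, with $0<\mu\ne1$. Let $t_*\in(-1/m,1)$ solve $\Lambda(t_*)=\mu$. Then*

$$R_m(A)=|t_*|.$$

*For every $\eta>0$, this factor is attained on a function with property (i) of Theorem 3.1. For this function and every $\delta>0$, there is a nonempty open set of starting points from which*

$$\left|\frac{\|x_{k+1}\|_A}{\|x_k\|_A}-|t_*|\right|<\delta\quad\text{for all large }k.$$

*Proof* Put $\rho=|t_*|$.

*Step I. Attainment.* Let $\zeta=-\operatorname{sign}t_*$. In (3.1), take $\sigma=(-1)^{m+1}$ if $\zeta=-1$, and $\sigma=-1$ if $\zeta=1$. Then $\zeta$ is an eigenvalue of $U$. Let $\Pi$ project on its eigenspace. By (3.2), condition (3.3) becomes

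$$\mu-1=\frac{t_*}{\nu(\zeta)}=t_*+(m+1)\frac{t_*(1+t_*)}{1-t_*}.$$

This is the equation $\Lambda(t_*)=\mu$. Theorem 3.1 now applies.

For the upper bound, consider $N$ consecutive indices at which Lemma 4.3 holds, and relabel them $1,\dots,N$. Below, $C$ denotes constants depending only on $m$ and $\mu$.

*Step II. The upper bound for $\mu>1$.* By (4.2) and (4.3),

$$S_k\ge\frac{1+\rho_k}{1-\rho_k},\qquad \frac{u_k+u_{k-m-1}}2\ge\rho_kS_k.$$

Sum the definition of $S_k$. Since $0\le u_j\le\mu$, shifting indices changes the sums by a bounded amount. Hence

$$N\mu+C\ge\sum_{k=1}^N\Big(S_k+m\,\frac{u_k+u_{k-m-1}}2\Big)\ge\sum_{k=1}^N\Lambda(\rho_k).$$

The power series of $\Lambda$ has nonnegative coefficients, so $\Lambda(\rho_k)$ is convex in $\log\rho_k$. The geometric mean $\bar\rho$ of $\rho_1,\dots,\rho_N$ therefore satisfies $\Lambda(\bar\rho)\le\mu+C/N$. Let $N\to\infty$ in Lemma 4.1.

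*Step III. The upper bound for $\mu<1$.* Now $S_k=\mu+\sum_{j=k-m}^{k-1}|u_j|\in[\mu,1]$. Put $S_*=(1-\rho)/(1+\rho)$, so that $\mu=(1-m\rho)S_*$, and put

$$L_j=\log\frac{|u_j|}{\rho S_*}.$$

These numbers are finite by (4.3), and $L_j\le C$. Define

$$X=\sum_{k=1}^N\log\frac{\rho_k}{\rho},\qquad Y=\sum_{k=1}^N\log\frac{S_k}{S_*},\qquad L=\sum_{j=1}^{N-m-1}L_j.$$

We derive three inequalities.

First, the second identity in (4.3) gives

$$X+Y=\frac12\sum_{k=1}^N(L_k+L_{k-m-1})\le L+C.$$

Second, the weighted arithmetic–geometric mean inequality gives

$$\log\frac{S_k}{S_*}=\log\Big(1-m\rho+\rho\sum_{j=k-m}^{k-1}\exp L_j\Big)\ge\rho\sum_{j=k-m}^{k-1}L_j.$$

Sum this over $m+1\le k\le N-m$. Only terms of $L$ occur. Each occurs at most $m$ times, and all but $2m$ of them occur exactly $m$ times. Since $L_j\le C$ and the omitted terms of $Y$ are bounded, we obtain $Y\ge m\rho L-C$.

Third, (4.2) and (4.3) give $S_k\le(1-\rho_k)/(1+\rho_k)$. The logarithm of the right side is a decreasing concave function of $\log\rho_k$. Its tangent at $\log\rho$ gives $Y\le-bX$, with $b=2\rho/(1-\rho^2)$.

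The first two inequalities imply $(1-m\rho)Y\ge m\rho X-C$. Since $m\rho<1$, the third then gives $X\le C$. Thus $\rho_1\cdots\rho_N\le C\rho^N$, and Lemma 4.1 applies.

*Step IV. Stability.* By (4.2), the state $(t_k,u_{k-m-1},\dots,u_{k-1})$ lies in the compact simplex on which all entries have the sign of $\mu-1$ and sum to $\mu-1$. The continuous function (4.4) vanishes on the boundary of this simplex.

At a maximizer, all $u_j$ are equal, and $t$ maximizes $|t|(1+t)^{-2}|\mu-1-t|^{m+1}$. The critical point equation is $\Lambda(t)=\mu$, whose only root between $0$ and $\mu-1$ is $t_*$. So the maximizer is unique, and it is the state of the run in Step I.

Since $I_k$ is conserved, a state sufficiently near the maximizer stays near it forever. Such a run cannot terminate: termination requires $Az_k\in\operatorname{span}\{z_k,e_{k-m},\dots,e_{k-1}\}$, and as $t_k\neq0$ this forces $u_{k-m-1}=0$. By (4.2), its ratios $\rho_k$ stay near $\rho$.

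Finally, any finite part of the iteration depends continuously on $x_0$. Starting points near the one in Step I therefore enter an ellipsoid on which $f=q$ and reach such a state. □

For fixed $m$ and $\kappa\to\infty$, Theorem 4.1 gives

$$R_m(A)=\begin{cases}1-\dfrac{2(m+1)}{\kappa}+O(\kappa^{-2}),&\mu=\kappa,\\[2mm] 1-\sqrt{2/\kappa}+O(\kappa^{-1}),&\mu=1/\kappa,\ m=1,\\[2mm] \dfrac1m-O(\kappa^{-1}),&\mu=1/\kappa,\ m\ge2.\end{cases}$$

With one large outlier, more memory still brings a proportional gain. Our last theorem shows that this gain disappears when the large eigenvalue is repeated often enough.

**Theorem 4.2** *Let $m\ge1$ and $\kappa>1$.*

(a) *There is a matrix $A$ of order $m+2$, whose only eigenvalues are $1$ and $\kappa$, such that $R_m(A)\ge(\kappa-1)/(\kappa+7)$. Hence, over matrices of all orders with condition number $\kappa$,*

$$\frac{\kappa-1}{\kappa+7}\le\sup_AR_m(A)\le\frac{\kappa-1}{\sqrt{\kappa^2+6\kappa+1}}.$$

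(b) *Let $A$ have only the eigenvalue $\kappa$, with multiplicity $r\ge1$, and the eigenvalue $1$, with multiplicity at least $m+1$. Then $\kappa_m=1+(\kappa-1)\min\{1,r/(m+1)\}$ and*

$$\frac{\kappa_m-1}{\kappa_m+11}\le R_m(A)\le\sqrt{\frac{\kappa_m-1}{\kappa_m+3}}.$$

*For every $\eta>0$, both lower bounds are realized by functions with property (i) of Theorem 3.1.*

*Proof* The upper bounds are Lemma 4.2. For orders $n\le m+1$, Lemma 2.1 shows that every quadratic run terminates within $m+1$ steps, so $R_m(A)=0$ by Lemma 4.1.

For the lower bounds, we choose for each $\rho$ a projector $\Pi$ commuting with $U$, such that $W(\rho)=-w^T\Pi Uw$ is continuous and

$$a(1-\rho)\le W(\rho)\le\tfrac12(1-\rho) \tag{4.5}$$

for some $a>0$. The intermediate value theorem then gives $\rho\in(0,1)$ with $\rho=(\kappa-1)W(\rho)$. This is (3.3) with $\mu=\kappa$, so Theorem 3.1 realizes the factor $\rho$. Moreover,

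$$\frac\rho{1-\rho}\ge a(\kappa-1). \tag{4.6}$$

Our projectors select only eigenvalues with negative real part. For these, the upper bound in (4.5) follows from Lemma 3.1(a) and the inequality $\max\{-c,0\}\le(1-c)/2$ on $[-1,1]$.

(a) For $m=1$, Theorem 4.1 gives $\rho\ge(\kappa-1)/(\kappa+3)$. For $m\ge2$, take either sign $\sigma$, and let $\Pi$ project on the negative eigenspaces of $T=(U+U^T)/2$. Then $W=w^T\max\{-T,0\}w$, which is continuous in $\rho$. By Lemma 3.1(a),

$$w^TTw=\rho,\qquad w^TT^2w=\frac{1+\rho^2}2,\qquad w^TT^3w=\frac{3\rho+\rho^3}4.$$

Since $\max\{-c,0\}\ge-c(1-c)^2/4$ on $[-1,1]$, we obtain

$$W\ge\frac{(1-\rho)(4-3\rho+\rho^2)}{16}\ge\frac{1-\rho}8.$$

Thus (4.6) holds with $a=1/8$, which proves (a).

(b) Take $\sigma=(-1)^{m+1}$, so that $-1$ is an eigenvalue of $U$. The eigenvalues solve

$$\zeta^{m+1}\frac{\zeta-\rho}{1-\rho\zeta}=-\sigma.$$

On the unit circle, the argument of the left side increases at a rate exceeding $m+1$. Consecutive eigenvalues are therefore less than $2\pi/(m+1)$ apart. Being simple, they vary continuously with $\rho$.

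Put $r'=\min\{r,m+1\}$ and $J=\lfloor r'/6\rfloor$. Let $\Pi$ project on the eigenspaces of $-1$ and of the $J$ conjugate pairs nearest to it. Its rank is $2J+1\le r'$, so $I+(\kappa-1)\Pi$ is orthogonally similar to a restriction of $A$ to an invariant subspace.

The selected pairs have real part at most $-1/2$. By (3.2), $\nu(\zeta)\ge(1-\rho)/(2m+2)$ for every eigenvalue. Hence

$$W\ge(J+1)\frac{1-\rho}{2(m+1)}\ge\frac{r'(1-\rho)}{12(m+1)}.$$

Now (4.6) gives $\rho/(1-\rho)\ge(\kappa_m-1)/12$, which proves (b). □

## 5 Consequences for hybrid conjugate gradient methods

The direction of ADHCG [14] differs from $-g_{k+1}+\beta_kd_k$, with $\beta_k$ given by (1.2), by a term proportional to $g_{k+1}^Td_k$. That term vanishes under exact line searches. The next result therefore includes ADHCG.

**Corollary 5.1** *Let $n\ge3$, let $A$ have eigenvalues $1,\dots,1,\mu$ with $0<\mu\ne1$, and let $t_*\in(-1,1)$ solve $(1+t_*)^2=\mu(1-t_*)$. There are a point $x_0$ and a function $f\in C^\infty(\mathbb R^n)$, not necessarily convex, which equals $q$ outside a ball about $x_0$ that excludes the origin, with the following property. For every choice of $\lambda_k\in[0,1]$, the method (1.2) with exact line searches satisfies $\|x_{k+1}\|_A=|t_*|\,\|x_k\|_A>0$ for all $k$.*

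*Proof* Take the self-similar run for $m=1$ from Theorem 4.1. Its successive gradients are orthogonal, so its directions are positive multiples of $-g_{k+1}+\|g_{k+1}\|^2s_k/(s_k^Ty_k)$.

Let $\tilde g_0$ be the orthogonal projection of $Ax_0$ on $s_0$. Use (3.5) to prescribe the gradient $\tilde g_0$ at $x_0$. Choose the ball so small that both $q$ and $f$ exceed $q(x_1)$ on it. Since $\tilde g_0-Ax_0$ is orthogonal to $s_0$, we have $f=q$ on the first search line, and $s_0^Ty_0$ is unchanged. The first step thus ends at $x_1$, and $g_1^T\tilde g_0=0$.

Inductively, each new gradient is orthogonal to the previous gradient and the previous direction. Hence $\beta_k^{\rm DY}=\beta_k^{\rm HS}>0$, and the method follows the self-similar run whatever $\lambda_k$ is. □

This function has bounded level sets and a Lipschitz continuous gradient, as assumed in [14]. So, with exact line searches, no hybridization rule removes the cost of order $\kappa$ caused by one large outlier.

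Table 1 evaluates our formulas for $\kappa=10^6$. The corresponding figure for steepest descent is $1.2\cdot10^6$.

**Table 1** Worst-case asymptotic number of iterations per decimal digit, $\ln10/\ln(1/R_m(A))$, for $\kappa=10^6$

| Hessian at the minimizer | $m=1$ | $m=2$ | $m=5$ | $m=20$ |
|---|---|---|---|---|
| One large outlier | $5.8\cdot10^5$ | $3.8\cdot10^5$ | $1.9\cdot10^5$ | $5.5\cdot10^4$ |
| One small outlier | $1.6\cdot10^3$ | $3.3$ | $1.4$ | $0.77$ |
| Matrix of Theorem 4.2(a), at least | $2.8\cdot10^5$ | $2.8\cdot10^5$ | $2.8\cdot10^5$ | $2.8\cdot10^5$ |

## 6 Conclusions

With exact line searches and no restarts, the benefit that L-BFGS draws from clustered eigenvalues on quadratics can be destroyed by an arbitrarily small perturbation. For every memory, the worst asymptotic rate over all Hessians is of the same order as that of steepest descent, even with two distinct eigenvalues. For a single outlier the rate is known exactly. A second stored pair makes the cost of a small outlier bounded, while no fixed memory does so for a large one.

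These results have three limitations. First, they concern exact line searches. For small $\eta$, the steps in Theorem 3.1 satisfy the strong Wolfe conditions with any fixed Armijo constant below $1/2$, so the lower bounds also apply to analyses that allow every Wolfe step. They do not describe implementations that accept a unit trial step. Second, the lower bounds for L-BFGS are asymptotic, and the initial phase reduces the error by a factor depending on $m$, $A$ and $\eta$. Third, they use exactly repeated eigenvalues at the minimizer.

It remains to treat clusters of positive width, and to find the exact constant in Theorem 4.2(a) for $m\ge2$.
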